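# Minimax efficient predictors for stationary Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Titre :** Prédicteurs efficaces au sens minimax pour les processus gaussiens stationnaires

**Abstract:** We determine how accurately a centred stationary Gaussian process in $\mathbb R^d$ can be forecast from $n$ observations of the same realization, when nothing is assumed about mixing, ergodicity or the spectrum. The benchmark is the best linear predictor based on $p$ lags, and errors are normalized by its error covariance. Put $k=dp$. For $d\ge3$ and $n\ge Ck$, the minimax excess risk lies between $d(e^{ck^2/n}-1)$ and $d(e^{Ck^2/n}-1)$, with absolute constants $c,C>0$.

The same bounds hold for stable Gaussian autoregressions of order $p$. For this class the minimax quadratic error of prediction is equivalent to $dk^2/n$ when $d\to\infty$ and $n/k^2\to\infty$. This is $k$ times the classical pointwise value, and an explicit plug-in predictor attains it. The minimax error of estimation of the regression function is infinite for $d\ge 3$. The results are applied to the multivariate Ornstein-Uhlenbeck process.

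**Résumé :** Nous encadrons l'excès de risque minimax de prédiction des processus gaussiens stationnaires centrés de dimension $d\ge3$, sans hypothèse de mélange. Pour les autorégressions gaussiennes stables d'ordre $p$, le risque minimax normalisé est équivalent à $d^3p^2/n$ lorsque $d\to\infty$ et $n/(dp)^2\to\infty$.

**Keywords:** forecasting, minimax efficiency, vector autoregression, Toeplitz determinant, Ornstein-Uhlenbeck process

**AMS subject classifications:** 62M20, 62C20, 62M10

## 1. Introduction

Let $(X_t)$ be a centred stationary Gaussian process in $\mathbb R^d$. We want to forecast $X_{n+1}$ from $X_{1-p},\dots,X_n$ when the law of the process is unknown. Let $Z_t=(X_{t-1},\dots,X_{t-p})\in\mathbb R^k$, where $k=dp$. Let $BZ_t$ be the best linear predictor of $X_t$ given $Z_t$, and let $\Sigma$ be the covariance of its error. We measure a predictor $\widehat Y$ by

$$R(\widehat Y)=\mathrm E\big|\Sigma^{-1/2}(X_{n+1}-\widehat Y)\big|^2-d .$$

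If the process is an autoregression of order $p$, this is the quadratic error of prediction (QEP) $\mathrm E|\Sigma^{-1/2}(\widehat Y-BZ_{n+1})|^2$. A related quantity is the quadratic error of an estimator $\widehat r$ of the regression function (QER),

$$\rho(\widehat r)=\int \mathrm E\big|\Sigma^{-1/2}(\widehat r(z)-Bz)\big|^2\,\mathrm P_{Z_1}(dz).$$

For models with one real parameter, Bosq and Onzon [2] proved that the QEP and the QER of a plug-in predictor are asymptotically equivalent under mixing and regularity conditions. They deduced a definition of asymptotic efficiency for predictors, which Onzon [15] developed for locally asymptotically normal families. Ing and Wei [8] made a similar comparison for long scalar autoregressions. For a fixed stable vector autoregression, the classical first-order value of the error is $dk/n$, the number of coefficients divided by the sample size ([12], ch. 3).

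In these results the process is fixed while $n\to\infty$. As section 5 of [2] points out, such theorems leave open how many observations are needed. We answer this question uniformly over the unknown law, and for all predictors.

Several works dispense with mixing. Han, Jana and Wu [7] obtained minimax prediction rates for finite Markov chains. For marginally stable linear systems, Simchowitz et al. [17] bound the estimation error and Ghai et al. [6] bound the cumulative regret. These last bounds involve Gramians, condition numbers or the Jordan structure of the system, and they do not concern the risk at the end of the sample. Wei [19] showed that, for a fixed scalar autoregression, a multiple unit root contributes the square of its multiplicity to the accumulated prediction error.

Let $\mathcal G$ be the class of all the processes above for which $\Sigma$ is invertible, and $\mathcal V\subset\mathcal G$ the class of stable autoregressions of order $p$. Write $R_n(\mathcal G)$ and $R_n(\mathcal V)$ for the minimax values of $R$. Our first result is that, for $d\ge3$ and $n\ge Ck$,

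$$d\big(e^{k^2/(18n)}-1\big)\le R_n(\mathcal V)\le R_n(\mathcal G)\le d\big(e^{Ck^2/n}-1\big).$$

Thus a sample size of order $k^2$ is necessary and sufficient for the excess risk to be uniformly smaller than the risk $d$ of the benchmark, whether or not the autoregressive model is true. Our second result identifies the efficiency bound:

$$R_n(\mathcal V)\sim\frac{dk^2}{n}\qquad\text{when } d\to\infty,\quad n/k^2\to\infty .$$

In contrast, the minimax QER over $\mathcal V$ is infinite for $d\ge3$. A uniform theory of prediction therefore cannot be obtained by comparison with the QER. We do not determine the exact constant for $\mathcal G$, and our lower bounds are void for $d\le2$.

Section 2 defines the predictor and states the results. Section 3 contains the main tools, two inequalities for the Gram matrix of an arbitrary stationary Gaussian process. They come from the fact that its expected determinant is, up to a controlled factor, a positive mixture of Gram determinants of pure frequencies. Sections 4 and 5 prove the upper and the lower bounds.

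## 2. Minimax efficiency for the QEP

### 2.1. Model

The upper bounds hold in a more general regression setting.

**Assumption 2.1.** *$(Z_t,Y_t)_{t\in\mathbb Z}$ is a centred stationary Gaussian process in $\mathbb R^k\times\mathbb R^d$.*

Write $\mathrm E[Y_t|Z_t]=BZ_t$, $\varepsilon_t=Y_t-BZ_t$ and $\Sigma=\operatorname{Cov}(\varepsilon_t)$. We observe $(Z_t,Y_t)_{1\le t\le n}$ and $Z_{n+1}$, and we predict $Y_{n+1}$. The next assumption is used only for the sharp constant.

**Assumption 2.2.** *For every $t$, $\varepsilon_t$ is independent of $\big((Z_s)_{s\le t},(Y_s)_{s<t}\big)$.*

With $Y_t=X_t$, the class $\mathcal G$ satisfies Assumption 2.1. The class $\mathcal V$ consists of the stationary solutions of $X_t=BZ_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$, $\Sigma$ is invertible, and the companion matrix of $B$ has spectral radius less than one. It satisfies both assumptions.

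We write $\preceq$ for the order of symmetric matrices and $\|\cdot\|_q$ for the norm of $\mathrm L^q(\mathrm P)$. The constant $C$ may change from line to line.

### 2.2. The predictor

Fix $\alpha\ge2$ and let

$$w_t=t^\alpha,\qquad m_0=\big\lceil\min(k\sqrt n,\,n/2)\big\rceil .$$

For $m_0\le m\le n$, let $\widehat B_m$ be the weighted least squares estimator computed from the last $m$ pairs:

$$\widehat B_m\in\operatorname*{arg\,min}_{B'}\sum_{i=1}^m w_i\,|Y_{n-m+i}-B'Z_{n-m+i}|^2 .$$

Our predictor is the plug-in predictor

$$\widehat Y^{(\alpha)}=\Big(\sum_{m=m_0}^n u_m\widehat B_m\Big)Z_{n+1},\qquad u_m=\frac{w_{m+1}}{\sum_{j=m_0}^n w_{j+1}} .$$

Averaging over window lengths turns a cumulative bound into a bound at the final time, as in [7]. Polynomially increasing weights are a known way of removing logarithms from such bounds [11].

### 2.3. Main results

**Theorem 2.1.** *There is a constant $C$, depending only on $\alpha$, with the following properties.*

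1. *Under Assumption 2.1, if $n\ge Ck$,*
$$\mathrm E\,(Y_{n+1}-\widehat Y^{(\alpha)})(Y_{n+1}-\widehat Y^{(\alpha)})^\top\preceq e^{Ck^2/n}\,\Sigma .$$
2. *Under Assumptions 2.1 and 2.2, if $k\ge4$ and $n\ge Ck^2$,*
$$\mathrm E\,(\widehat Y^{(\alpha)}-BZ_{n+1})(\widehat Y^{(\alpha)}-BZ_{n+1})^\top\preceq\Big(\frac{\alpha+1}{\alpha-1}+C\frac{\log k}{k}+C\frac{k}{\sqrt n}\Big)\frac{k^2}{n}\,\Sigma .$$

For a class $\mathcal C$, put $R_n(\mathcal C)=\inf_{\widehat Y}\sup_{\mathcal C}R(\widehat Y)$, the infimum being over all measurable predictors.

**Definition 2.1.** A sequence of predictors is *minimax efficient* over $\mathcal V$ if $\sup_{\mathcal V}R(\widehat Y)\sim R_n(\mathcal V)$.

**Theorem 2.2.** *Let $d\ge3$, $p\ge1$ and $k=dp$.*

1. *There is an absolute constant $C$ such that, for $n\ge Ck$,*
$$d\big(e^{k^2/(18n)}-1\big)\le R_n(\mathcal V)\le R_n(\mathcal G)\le d\big(e^{Ck^2/n}-1\big).$$
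2. *If $d\to\infty$ and $n/k^2\to\infty$, then $R_n(\mathcal V)\sim dk^2/n$. Moreover $\widehat Y^{(\alpha)}$ is minimax efficient if $\alpha\to\infty$ slowly enough.*
3. *For every $n$, $\ \inf_{\widehat r}\sup_{\mathcal V}\rho(\widehat r)=\infty$.*

**Example 2.1.** *Ornstein-Uhlenbeck process*

Let $dX_t=AX_t\,dt+dW_t$ be stationary in $\mathbb R^d$, where $A$ is an unknown matrix whose eigenvalues have negative real parts. The path is observed on $[0,T]$ and we predict $X_{T+h}$. With $\Sigma_h=\int_0^he^{sA}e^{sA^\top}ds$, the minimax QEP is

$$R_{T,h}=\inf_{\widehat Y}\sup_A\mathrm E_A\big|\Sigma_h^{-1/2}(\widehat Y-e^{hA}X_T)\big|^2 .$$

**Theorem 2.3.** *There is an absolute constant $C$ such that, for $d\ge3$, $h>0$ and $T\ge Cdh$,*

$$d(d-2)^2\frac hT\le R_{T,h}\le d\big(e^{Cd^2h/T}-1\big).$$

*If $d\to\infty$ and $T/(d^2h)\to\infty$, then $R_{T,h}\sim d^3h/T$.*

## 3. Gram matrices of stationary Gaussian processes

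The constants of this section are absolute.

### 3.1. Pure frequencies

Let $\mathbb T$ be the unit circle and $\omega$ its uniform probability measure. For $z\in\mathbb T^k$ put

$$G_m(z)=\det\Big(\sum_{t=1}^m z_i^t\bar z_j^{\,t}\Big)_{i,j\le k}=\sum_{1\le t_1<\dots<t_k\le m}\big|\det(z_j^{t_i})\big|^2 .$$

The Toeplitz determinant of order $N$ of a weight $\varphi\ge0$ is

$$D_N(\varphi)=\frac1{N!}\int\prod_{i<j}|x_i-x_j|^2\prod_i\varphi(x_i)\,d\omega^{\otimes N}(x),\qquad D_0=1. \tag{1}$$

We use three classical facts.

First, the formula for the correlation functions of the circular unitary ensemble [14] gives

$$G_m(z)=\prod_{i<j}|z_i-z_j|^2\;D_{m-k}(\varphi_z),\qquad \varphi_z(\zeta)=\prod_{j=1}^k|\zeta-z_j|^2 . \tag{2}$$

Second, $D_{N+1}(\varphi)/D_N(\varphi)$ is the minimum of $\int|\Phi|^2\varphi\,d\omega$ over monic polynomials $\Phi$ of degree $N$. It is therefore nonincreasing in $N$. For $\varphi=|\zeta-1|^{2b}$ with $b\in\mathbb N$, it equals (see [3])

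$$\frac{N!\,(N+2b)!}{(N+b)!^2}=\prod_{i=1}^b\Big(1+\frac b{N+i}\Big). \tag{3}$$

Third, if $V$ is real and continuous, with Fourier coefficients $\widehat V_j$, the monotone form of the strong Szegő theorem ([18], ch. 6) gives

$$\log D_N(e^V)\le N\widehat V_0+\sum_{j\ge1}j|\widehat V_j|^2 . \tag{4}$$

**Lemma 3.1.** *For $z\in\mathbb T^k$ and $k<m\le m'$,*

$$G_{m'}(z)\le G_m(z)\exp\Big(\frac{(m'-m)k^2}{m-k}+k\Big).$$

The order $k^2$ is familiar from the endpoint inequalities for exponential sums of Kós, Denisov and Erdélyi, see [5]. Here we need the coefficient $1$. Step 2 below adapts the Halász-type product construction used in that literature. Changes of variables in (1), as in Step 3, were used by Johansson [10].

*Proof.* We may assume that the $z_j$ are distinct. Put $N=m-k$ and $\varphi=\varphi_z$. For a measure $\sigma$, let $U^\sigma(\zeta)=\int\log|\zeta-x|\,d\sigma(x)$.

*Step 1: the equilibrium measure.* By [16], Theorem I.1.3, there are a positive measure $\sigma$ on $\mathbb T$, of mass $N$ and finite energy, and a constant $c$, such that $u=2U^\sigma+\log\varphi$ satisfies $u\le c$ quasi-everywhere on $\mathbb T$ and $u\ge c$ on the support of $\sigma$.

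The Poisson formula inside and outside the circle gives

$$u\le c+2(N+k)\log^+|\cdot|=c+2(N+k)U^\omega$$

off $\mathbb T$. By subharmonicity this holds everywhere. In particular $u=c$ on the support of $\sigma$.

Average this inequality over the circle of radius $\delta$ centred at a point $x$ of the support, where equality holds. With $\mathbb D(x,s)$ the disc of centre $x$ and radius $s$, we get

$$\int_0^\delta\sigma(\mathbb D(x,s))\frac{ds}s\le(N+k)\int_0^\delta\omega(\mathbb D(x,s))\frac{ds}s .$$

So the lower derivative of $\sigma$ with respect to $\omega$ is at most $N+k$ on the support. By the differentiation theorem ([13], Lemma 2.13),

$$\sigma\le(N+k)\,\omega. \tag{5}$$

Hence $U^\sigma$ is continuous. Put $\mathcal I=-\int U^\sigma d\sigma=\sum_{j\ge1}|\widehat\sigma_j|^2/j$. The function $V=c-2U^\sigma$ dominates $\log\varphi$ on $\mathbb T$, and $\widehat V_0=c$, $\widehat V_j=\widehat\sigma_j/|j|$. By (4), for every $N'$,

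$$\log D_{N'}(\varphi)\le N'c+\mathcal I . \tag{6}$$

*Step 2: $c\le k^2/N$.* Let $a\ge1$ be an integer. By (3), there is a monic polynomial $\Psi$ of degree $a(N+k)$, divisible by $(\zeta-1)^{ak}$, with $\int|\Psi|^2d\omega\le e^{ak^2/N}$. By the Cauchy-Schwarz inequality, $\max_{\mathbb T}|\Psi|^2\le(a(N+k)+1)e^{ak^2/N}$. Moreover

$$\frac1{ak}\sum_{j=1}^k\log|\Psi(\zeta/z_j)|^2=\log\varphi(\zeta)+2U^{\sigma'}(\zeta)$$

for a positive measure $\sigma'$ on $\mathbb C$ of mass $N$. Consequently, on the support of $\sigma$,

$$2U^{\sigma'}-2U^\sigma\le\frac{k^2}N+\frac{\log(a(N+k)+1)}a-c .$$

The left-hand side is upper semicontinuous, subharmonic outside this support, and vanishes at infinity, where it is harmonic. By the maximum principle the right-hand side is nonnegative. Let $a\to\infty$.

*Step 3: a lower bound for $D_N(\varphi)$.* We claim that every positive measure of mass $N$ satisfying (5) also satisfies

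$$\log D_N(\varphi)\ge\int U^\sigma d\sigma+\int\log\varphi\,d\sigma-k. \tag{7}$$

By Poisson smoothing it is enough to treat a measure with a smooth positive density. Identify $\mathbb T$ with $\mathbb R/2\pi\mathbb Z$. Let $\tau$ be an increasing diffeomorphism with $\tau(y+2\pi)=\tau(y)+2\pi$ that sends $\omega$ to $\sigma/N$. Then $\tau'\ge N/(N+k)$. Put

$$\chi(y,y')=\log\left|\frac{\sin((\tau(y)-\tau(y'))/2)}{\sin((y-y')/2)}\right| .$$

Substitute $x_i=\tau(y_i)$ in (1) and apply Jensen's inequality under the circular unitary ensemble. Its two-point function is $N^2-\kappa(y-y')$, with $\kappa(s)=|\sum_{j=1}^Ne^{ijs}|^2$. We obtain

$$\log D_N(\varphi)\ge\iint\big(N^2-\kappa(y-y')\big)\chi(y,y')\,d\omega\,d\omega+\int\log\varphi\,d\sigma+N\int\log\tau'\,d\omega .$$

The term containing $N^2$ equals $\int U^\sigma d\sigma$, and the last term is at least $-k$. For $s\in(0,2\pi)$, the mean over $y$ of $\tau(y+s)-\tau(y)$ is $s$. Since $\log\sin(\cdot/2)$ is concave on $(0,2\pi)$, we have $\int\chi(y+s,y)\,d\omega(y)\le0$. So the contribution of $-\kappa$ is nonnegative, and (7) follows.

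For the equilibrium measure, $\int\log\varphi\,d\sigma=Nc+2\mathcal I$. Thus (7) reads $\log D_N(\varphi)\ge Nc+\mathcal I-k$. Subtract this from (6) with $N'=m'-k$, and use Step 2 and (2). □

### 3.2. Growth of the determinant

**Assumption 3.1.** *$(Z_t)$ is a centred stationary Gaussian process in $\mathbb R^k$, and $\det(Z_1,\dots,Z_k)\ne0$ almost surely.*

The condition on the determinant will be removed in section 4. Let $S_m=\sum_{t=1}^mZ_tZ_t^\top$.

**Proposition 3.1.** *Under Assumption 3.1, for $k<m\le m'$,*

$$\mathrm E\log\det S_{m'}-\mathrm E\log\det S_m\le\frac{(m'-m)k^2}{m-k}+Ck\log(2k),$$

*and both expectations are finite.*

*Proof.* Let $Z^c=(Z+iZ')/\sqrt2$, where $Z'$ is an independent copy of $Z$. Write the matrix spectral measure of $Z$ as $f(z)\,d\mu(z)$, with $f(z)$ Hermitian and nonnegative. For $t_1<\dots<t_k$, Wick's formula gives

$$\mathrm E\big|\det(Z^c_{t_1},\dots,Z^c_{t_k})\big|^2=\int\mathcal D(z)\prod_jz_j^{t_j}\;\overline{\det(z_j^{t_i})}\;d\mu^{\otimes k}(z),$$

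where, the sum being over pairs of permutations,

$$\mathcal D(z)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_jf_{\pi(j)\pi'(j)}(z_j).$$

This expression is symmetric and multilinear in $f(z_1),\dots,f(z_k)$. It equals $|\det(v_1,\dots,v_k)|^2$ when $f(z_j)=v_jv_j^*$. Hence $\mathcal D\ge0$. Symmetrizing in $z$ and summing over the times, we find

$$H_m:=\sum_{1\le t_1<\dots<t_k\le m}\mathrm E\big|\det(Z^c_{t_1},\dots,Z^c_{t_k})\big|^2=\frac1{k!}\int G_m(z)\,\mathcal D(z)\,d\mu^{\otimes k}(z).$$

The mixing measure does not depend on $m$. Therefore $H_m$ satisfies the inequality of Lemma 3.1.

We now return to the real process. For fixed times, $\det(Z_{t_1},\dots,Z_{t_k})$ has the law of a homogeneous polynomial $P(x)=\sum_{|a|=k}c_ax^a$ in a standard Gaussian vector $x\in\mathbb R^{k^2}$. The second moment of its complex counterpart is $\sum c_a^2\,a!$. Projection on the Hermite polynomials of degree $k$ gives $\mathrm EP(x)^2\ge\sum c_a^2\,a!$. Conversely, the Cauchy-Schwarz inequality gives $P(x)^2\le(\sum c_a^2\,a!)\,|x|^{2k}/k!$, and $\mathrm E|x|^{2k}\le(k^2+2k)^k$. By the Cauchy-Binet formula,

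$$H_m\le\mathrm E\det S_m\le(e(k+2))^kH_m .$$

Finally, the Carbery-Wright inequality ([4], Theorem 8) implies that a nonzero nonnegative polynomial $P$ of degree at most $j$ in a Gaussian vector satisfies $\mathrm P(P\le\epsilon\,\mathrm EP)\le Cj\epsilon^{1/j}$. Integrating this bound with $j=2k$, and using Jensen's inequality, we get

$$0\le\log\mathrm E\det S_m-\mathrm E\log\det S_m\le Ck\log(2k).$$

The result follows. □

### 3.3. Moments of the leverage

We begin with a scalar lemma.

**Lemma 3.2.** *Let $K_m$ be the covariance matrix of $m$ consecutive values of a real stationary process, and $\nu=\operatorname{tr}K_m(I+K_m)^{-1}$. If $\nu+2\le m/6$, then*

$$\log\frac{\det(I+K_{m+1})}{\det(I+K_m)}\le\frac{15(\nu+2)^2}m .$$

*Proof.* Let $z\in\mathbb T^j$ with $1\le j\le m/4$. For distinct $z_i$, the ratio $G_{m+1}/G_m$ is nonincreasing in $m$ by (2). Lemma 3.1, applied between $\lceil m/2\rceil$ and $m+1$, therefore gives $G_{m+1}(z)\le e^{6j^2/m}G_m(z)$.

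Let $s_j(K_m)$ be the sum of the principal minors of order $j$, and $\mu$ the spectral measure. Andréief's identity gives $s_j(K_m)=\frac1{j!}\int G_m\,d\mu^{\otimes j}$. Hence $s_j(K_m)\ge e^{-6j^2/m}s_j(K_{m+1})$ for $0\le j\le m/4$.

Define a random integer $J$ by $\mathrm P(J=j)=s_j(K_{m+1})/\det(I+K_{m+1})$. It is a sum of independent Bernoulli variables, with mean $\operatorname{tr}K_{m+1}(I+K_{m+1})^{-1}$. By interlacing of eigenvalues this mean is at most $\nu+1$. So $\mathrm EJ^2\le(\nu+2)^2$, and $\theta:=\mathrm P(J>m/4)\le16\,\mathrm EJ^2/m^2\le1/2$. Jensen's inequality, conditionally on $\{J\le m/4\}$, yields

$$\frac{\det(I+K_m)}{\det(I+K_{m+1})}\ge\mathrm E\big[e^{-6J^2/m}\mathbb 1_{J\le m/4}\big]\ge\exp\Big(-2\theta-\frac{12\,\mathrm EJ^2}m\Big).$$

Since $m\ge12$, we have $2\theta\le3\,\mathrm EJ^2/m$. □

**Proposition 3.2.** *Under Assumption 3.1, for $m\ge132k$,*

$$\big\|Z_{m+1}^\top S_m^{-1}Z_{m+1}\big\|_{4k}\le e^{Ck^2/m}-1 .$$

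*Proof.* Write $S=S_m$, $\ell=Z_{m+1}^\top S^{-1}Z_{m+1}$, $q=4k$ and $g=\sqrt{\det S}$. For $v\in\mathbb R^k$, let $\mathrm P_v$ be the law whose density with respect to $\mathrm P$ is proportional to $e^{-v^\top Sv/2}$. Under $\mathrm P_v$ the vector $(Z_1,\dots,Z_{m+1})$ is still centred Gaussian.

The variable $g^2$ is a sum of squares of polynomials of degree $k$. Each of them satisfies the hypercontractive inequality $\|P\|_4\le3^{k/2}\|P\|_2$ under any Gaussian law ([9], ch. 5), hence so does $g$. By Hölder's inequality,

$$(\mathrm E_vg^2)^{1/2}\le3^k\,\mathrm E_vg. \tag{8}$$

The function $\psi(v)=(2\pi)^{-k/2}\mathrm E[g\,e^{-v^\top Sv/2}]$ is a probability density on $\mathbb R^k$, nonincreasing along rays. Put $\gamma(v)=\mathrm E_v(v^\top Z_{m+1})^2$. Integrating first in $v$, we have

$$(2q-1)!!\;\mathrm E\ell^q=(2\pi)^{-k/2}\int\mathrm E\big[g\,(v^\top Z_{m+1})^{2q}e^{-v^\top Sv/2}\big]\,dv .$$

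Apply the Cauchy-Schwarz inequality under $\mathrm P_v$, then (8) and $((4q-1)!!)^{1/2}\le2^q(2q-1)!!$. This gives

$$\mathrm E\ell^q\le3^k2^q\int\gamma(v)^q\psi(v)\,dv. \tag{9}$$

Let $K_m(v)$ and $\nu(v)$ be the quantities of Lemma 3.2 for the process $y_t=v^\top Z_t$. The law $\mathrm P_v$ is the conditional law given $y_t+\eta_t=0$ for $1\le t\le m$, where $(\eta_t)$ is an independent standard Gaussian white noise. It follows that

$$1+\gamma(v)=\frac{\det(I+K_{m+1}(v))}{\det(I+K_m(v))},\qquad\gamma(sv)\le s^2\gamma(v)\quad(s\ge1).$$

The second relation holds because reducing the noise reduces the conditional variance. By Lemma 3.2, $\nu(v)\le20k$ implies

$$\gamma(v)\le\gamma_*:=e^{15(22k)^2/m}-1 .$$

The function $\nu$ is continuous and nondecreasing along rays. Consider a ray on which it exceeds $20k$, and let $v$ be its point where $\nu(v)=20k$. Under $\mathrm P_v$, the covariance of $(y_1,\dots,y_m)$ has eigenvalues $\theta_i\in[0,1)$ with sum $20k$. For $s\ge1$, the Cauchy-Schwarz inequality and (8) give

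$$\frac{\psi(sv)}{\psi(v)}\le3^k\big(\mathrm E_ve^{-(s^2-1)v^\top Sv}\big)^{1/2}=3^k\prod_i\big(1+2(s^2-1)\theta_i\big)^{-1/4}\le3^ks^{-10k}.$$

The last step uses $1+x\theta\ge(1+x)^\theta$ and $2s^2-1\ge s^2$. Therefore

$$\int_1^\infty\gamma(sv)^q\psi(sv)s^{k-1}ds\le3^k\gamma_*^q\,\frac{\psi(v)}k\le3^k\gamma_*^q\int_0^1\psi(sv)s^{k-1}ds .$$

In polar coordinates this yields $\int\gamma^q\psi\le(1+3^k)\gamma_*^q$. By (9), $\|\ell\|_q\le5\gamma_*$. We conclude with $a(e^x-1)\le e^{ax}-1$, valid for $a\ge1$ and $x\ge0$. □

## 4. Risk of the predictor

In this section the constants depend only on $\alpha$.

### 4.1. Reductions and a lemma

The predictor is linear in the responses, with scalar weights that depend only on $(Z_t)$. It is thus enough to treat each linear combination $y_t$ of the coordinates of $Y_t$. So we take $d=1$, and we normalize $\mathrm E\varepsilon_t^2=1$. If this variance is zero, the formulas below show that the error vanishes.

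Next we reduce to Assumption 3.1. A polynomial in a Gaussian vector is either almost surely zero or almost surely nonzero. So the rank $r_m$ of $(Z_1,\dots,Z_m)$ is almost surely constant. If $r_{m+1}=r_m$, stationarity shows that every later $Z_t$ lies in the span of $Z_1,\dots,Z_m$. Hence $r_m=\min(m,r)$ for some $r\le k$.

The case $r=0$ is trivial. Otherwise choose $r$ coordinates whose minor on $Z_1,\dots,Z_r$ is nonzero. They satisfy Assumption 3.1 in dimension $r$. On $\{1,\dots,n+1\}$ the other coordinates are linear combinations of them, with random coefficients that do not depend on time. Deleting those coordinates changes none of the forecasts, and the sequence $y_t-\varepsilon_t$ remains in the span of the regressors. From now on $Z_t$ denotes the reduced vector, while $\varepsilon_t$ is unchanged.

For $m\ge m_0$ define

$$V_m=\sum_{t=1}^mw_tZ_tZ_t^\top,\qquad M_m=\sum_{t=1}^mw_tZ_t\varepsilon_t,\qquad Q_m=M_m^\top V_m^{-1}M_m,$$

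$$e_m=Z_{m+1}^\top V_m^{-1}M_m,\qquad\lambda_m=w_{m+1}Z_{m+1}^\top V_m^{-1}Z_{m+1}.$$

By convexity and stationarity, the two risks in Theorem 2.1 are at most

$$\sum_{m=m_0}^nu_m\,\mathrm E(\varepsilon_{m+1}-e_m)^2\qquad\text{and}\qquad\sum_{m=m_0}^nu_m\,\mathrm Ee_m^2, \tag{10}$$

respectively. The Sherman-Morrison formula gives the usual identities of recursive least squares (compare [1], [19]):

$$Q_{m+1}-Q_m=w_{m+1}\Big(\varepsilon_{m+1}^2-\frac{(\varepsilon_{m+1}-e_m)^2}{1+\lambda_m}\Big),\qquad1+\lambda_m=\frac{\det V_{m+1}}{\det V_m}. \tag{11}$$

Also $0\le Q_m\le\sum_{t=1}^mw_t\varepsilon_t^2$, since $Q_m$ is the squared norm of a projection. Put

$$a_m=\mathrm E\frac{(\varepsilon_{m+1}-e_m)^2}{1+\lambda_m},\qquad b_m=\mathrm E\frac{e_m^2}{1+\lambda_m},\qquad W_0=\sum_{t=1}^{m_0}w_t,\qquad W=\sum_{t=1}^{n+1}w_t .$$

Summing (11), we obtain for $m_0\le j\le n$

$$\sum_{m=m_0}^jw_{m+1}a_m\le W_0+\sum_{m=m_0}^jw_{m+1}. \tag{12}$$

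We also record that $u_m=w_{m+1}/(W-W_0)$ and

$$W\ge\frac{n^{\alpha+1}}{\alpha+1},\qquad\frac{W_0}W\le\min\Big(\frac12,\;C\Big(\frac k{\sqrt n}\Big)^3\Big)\le C\frac{k^2}n. \tag{13}$$

**Lemma 4.1.** *Let $n\ge Ck$ and $\Lambda_m=e^{Ck^2/m}-1$, with $C$ large enough. For $m_0\le m\le n$,*

$$\mathrm E(\varepsilon_{m+1}-e_m)^2\le a_m+\Lambda_m(a_m+\sqrt{a_m}),\qquad\mathrm Ee_m^2\le b_m+\Lambda_m(b_m+\sqrt{b_m}).$$

*Proof.* We have $m_0\ge264k$, and $w_t\ge4^{-\alpha}w_{m+1}$ for $t>m/2$. Proposition 3.2, applied to the last $\lceil m/2\rceil$ regressors, gives $\|\lambda_m\|_q\le e^{Cr^2/m}-1$ with $q=4r$.

Let $\xi$ be either of the variables whose expectations define $a_m$ and $b_m$. Since $e_m^2\le\lambda_mQ_m/w_{m+1}\le\lambda_m\sum_{t=1}^m\varepsilon_t^2$, we have

$$\xi\le2\varepsilon_{m+1}^2+2\min(1,\lambda_m)\sum_{t=1}^m\varepsilon_t^2 .$$

Hence $\|\xi\|_2\le C+Cm\min(1,\|\lambda_m\|_4)\le Cr^2$. By Hölder's inequality,

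$$\mathrm E[\xi\lambda_m]\le(\mathrm E\xi)^{1-2/q}\,\|\xi\|_2^{2/q}\,\|\lambda_m\|_q .$$

The middle factor is bounded uniformly in $r$, and $1/2\le1-2/q<1$. This gives the stated bound on $\mathrm E[\xi(1+\lambda_m)]$. □

### 4.2. Proof of Theorem 2.1

*Part 1.* The sequence $\Lambda_m$ is decreasing, so (12) and summation by parts give

$$\sum_{m=m_0}^nw_{m+1}\Lambda_ma_m\le\Lambda_{m_0}W_0+\sum_{m=m_0}^nw_{m+1}\Lambda_m=:\Theta .$$

By Lemma 4.1, (12) and $a+\sqrt a\le1+2a$, the first sum in (10) is at most $(W+3\Theta)/(W-W_0)$.

If $n\le4k^2$, then $m_0\ge n/2$ and $\Theta\le W(e^{Ck^2/n}-1)$. If $n>4k^2$, then $m_0\ge2k^2$, so $\Lambda_m\le Ck^2/m$ and $\Theta\le Ck^2n^\alpha\le CWk^2/n$. In both cases (13) completes the proof.

*Part 2.* Now $m_0=\lceil k\sqrt n\rceil\ge2k^2$. Under Assumption 2.2, $\varepsilon_{m+1}$ is independent of $(e_m,\lambda_m)$, so $a_m=b_m+\mathrm E(1+\lambda_m)^{-1}$. Let $L_m=\mathrm E\log\det V_m$. From (11), (12) and $\lambda/(1+\lambda)\le\log(1+\lambda)$,

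$$\begin{aligned}\sum_{m=m_0}^nw_{m+1}b_m&\le W_0+\sum_{m=m_0}^nw_{m+1}(L_{m+1}-L_m)\\&=W_0+w_{m_0}(L_{n+1}-L_{m_0})+\sum_{m=m_0}^n(w_{m+1}-w_m)(L_{n+1}-L_m).\end{aligned} \tag{14}$$

We have $V_{n+1}\preceq(n+1)^\alpha S_{n+1}$. On the other hand, $V_m$ dominates $(m/k)^\alpha$ times the Gram matrix of its last $m'=m-\lfloor m/k\rfloor$ regressors, and $m'-k\ge m(1-2/k)$. Proposition 3.1 and $r\le k$ give

$$\begin{aligned}L_{n+1}-L_m&\le\alpha k\log\frac{k(n+1)}m+k^2\,\frac{n+1-m'}{m'-k}+Ck\log(2k)\\&\le k^2\Big(\frac nm-1\Big)+C\,\frac nm\,k\log k .\end{aligned}$$

Comparison with integrals shows that $\sum_{m=m_0}^n(w_{m+1}-w_m)\,n/m\le Cn^\alpha$ and

$$\sum_{m=m_0}^n(w_{m+1}-w_m)\Big(\frac nm-1\Big)\le\int_0^n\alpha x^{\alpha-1}\Big(\frac nx-1\Big)dx+\frac{Cn^\alpha}{m_0}=\frac{n^\alpha}{\alpha-1}+\frac{Cn^\alpha}{m_0}.$$

Moreover $w_{m_0}(L_{n+1}-L_{m_0})\le Ck^2n^\alpha(m_0/n)^{\alpha-1}\le Ck^2n^\alpha\,k/\sqrt n$. Dividing (14) by $W-W_0$ and using (13), we get

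$$\bar b:=\sum_{m=m_0}^nu_mb_m\le\Big(\frac{\alpha+1}{\alpha-1}+C\frac{\log k}k+C\frac k{\sqrt n}\Big)\frac{k^2}n .$$

Finally, $\Lambda_{m_0}\le Ck/\sqrt n$, and $\sum u_m\Lambda_m^2\le Ck^4/n^2$ because $\alpha\ge2$. By Lemma 4.1 and the Cauchy-Schwarz inequality, the second sum in (10) is at most

$$\bar b+\Lambda_{m_0}\bar b+\Big(\bar b\sum u_m\Lambda_m^2\Big)^{1/2}\le\bar b+C\,\frac k{\sqrt n}\,\frac{k^2}n .\qquad\square$$

## 5. Lower bounds for all predictors

We use weakly damped oscillations with nearly equal frequencies. For such processes, forecasting one coordinate is at least as hard as extrapolating a polynomial with about $k$ unknown coefficients.

### 5.1. Autoregressions

**Proposition 5.1.** *Let $d\ge3$ and $k'=(d-2)p$. For $n\ge k$,*

$$R_n(\mathcal V)\ge d\Big[\Big(1+\frac{k'}n\Big)^{k'}-1\Big].$$

*For every $n$, the minimax QER over $\mathcal V$ is infinite. Both statements remain true if $\Sigma=I$ is known.*

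*Proof.* *Step 1: a family of stable models.* Split the $d$ coordinates into blocks of size two, with one block of size one if $d$ is odd. Choose a real block diagonal matrix polynomial

$$P(z)=z^pI-\sum_{i=1}^pA_iz^{p-i}$$

whose determinant has $k$ distinct roots on $\mathbb T$. For a block of size two, take a product of $p$ factors $zI-\mathrm{Rot}(\theta)$, where $\mathrm{Rot}(\theta)$ is a plane rotation. For a block of size one, take factors $z^2-2z\cos\theta+1$, and $z-1$ if $p$ is odd. Each root belongs to exactly one block, and all the roots can be taken arbitrarily close to $1$.

For a $d\times k$ matrix $F$ and an invertible $k\times k$ matrix $O$, let $\mathcal M(F,O)$ be the matrix with block rows $F,FO^{-1},\dots,FO^{1-p}$. The companion matrix of $B_0=(A_1,\dots,A_p)$ can be written $MOM^{-1}$, with $O$ orthogonal and in real block diagonal form. The companion structure forces $M=\mathcal M(F,O)$, where $F$ is the first block row of $M$.

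For a $d\times k$ matrix $K$ in a compact set and small $\eta>0$, define

$$O_\eta=\sqrt{1-\eta^2}\,O,\qquad M_{\eta,K}=\mathcal M(F+\eta K,O_\eta),\qquad B_{\eta,K}=(F+\eta K)\,O_\eta M_{\eta,K}^{-1}.$$

The companion matrix of $B_{\eta,K}$ is $M_{\eta,K}O_\eta M_{\eta,K}^{-1}$. So the model with coefficients $B_{\eta,K}$ and $\Sigma=I$ belongs to $\mathcal V$.

All the limits as $\eta\to0$ below are uniform on compact sets of $K$. Differentiation gives

$$\eta^{-1}(B_{\eta,K}-B_{\eta,0})M\longrightarrow H:=KO-B_0\,\mathcal M(K,O).$$

If $Oe=ze$, then $He=z^{1-p}P(z)Ke$. The matrix $P(z)$ is invertible on every block except the block of $z$. Hence we can restrict $K$ to a linear space that is mapped bijectively onto

$$\mathcal H=\{H\text{ real}:\ He\text{ vanishes on the block of }z\text{ whenever }Oe=ze\}.$$

*Step 2: the limit experiment.* The observations are in linear bijection with

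$$\xi=\eta M^{-1}Z_1,\qquad y_t=X_t-B_{\eta,0}Z_t\quad(1\le t\le n).$$

Let $J$ be the embedding of $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^k$. By the series for the stationary covariance, $\operatorname{Cov}(\xi)$ tends to the Abel mean of $O^tM^{-1}JJ^\top M^{-\top}O^{-t}$. This mean is

$$\Gamma=\sum_e|e^*M^{-1}J|^2\,ee^*,$$

the sum being over an orthonormal eigenbasis of $O$. It does not depend on $K$. It is invertible, because $e^*M^{-1}$ is a left eigenvector of a companion matrix, and the images of $J$ under the powers of that matrix span $\mathbb R^k$.

As a linear function of $(\xi,y)$, $\eta Z_t$ tends to $MO^{t-1}\xi$. So the Gaussian density $f_{\eta,K}$ of $(\xi,y)$ tends to the density of the experiment

$$\xi\sim\mathcal N(0,\Gamma),\qquad y_t=HO^{t-1}\xi+\varepsilon_t\quad(1\le t\le n). \tag{15}$$

After subtraction of the known vector $B_{\eta,0}Z_{n+1}$, the quantity to be predicted is a function $r_{\eta,K}(\xi,y)$ that tends to $HO^n\xi$.

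Let $\pi$ be a Gaussian prior and $\mathcal K$ a closed ball. For small $\eta$,

$$R_n(\mathcal V)\ge\int\Big[\inf_{x\in\mathbb R^d}\int_{\mathcal K}|x-r_{\eta,K}(\xi,y)|^2f_{\eta,K}(\xi,y)\,d\pi(K)\Big]d\xi\,dy. \tag{16}$$

The bracket converges pointwise as $\eta\to0$. Apply Fatou's lemma, then let $\mathcal K$ increase to the whole space. We find that $R_n(\mathcal V)$ is at least the Bayes risk of $\pi$ in (15).

*Step 3: the Bayes risk.* Give the free entries of $H\in\mathcal H$ independent $\mathcal N(0,s)$ priors. Given $\xi$, the $d$ rows of (15) are independent linear regressions. Almost surely no eigencomponent of $\xi$ vanishes. The signal in a given row then ranges over all real combinations of $z_1^t,\dots,z_b^t$, where $z_1,\dots,z_b$ are the roots outside the block of that row. Note that $b\ge k'$.

As $s\to\infty$, the posterior variance of the signal at time $n+1$ increases to

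$$\frac{G_{n+1}(z_1,\dots,z_b)}{G_n(z_1,\dots,z_b)}-1 .$$

Now let the roots tend to $1$. By (2) and (3), the ratio tends to $\prod_{i=1}^b\big(1+\frac b{n-b+i}\big)\ge(1+k'/n)^{k'}$. Summing over the rows proves the first statement.

*Step 4: the QER.* Add to the observations an independent copy $Z'$ of $Z_1$. Then $\rho(\widehat r)$ is the risk of $\widehat r(Z')$ as a predictor of $BZ'$. Step 2 applies, with limit target $H\xi'$, where $\xi'$ is an independent copy of $\xi$.

Restrict $H$ to one row and to one invariant plane or line $E$ of $O$ that belongs to another block. Under the prior $\mathcal N(0,sI)$, the posterior precision is at most $(n|\xi_E|^2+1/s)I$, where $\xi_E$ is the projection of $\xi$ on $E$. So the Bayes risk is at least

$$\mathrm E|\xi'_E|^2\;\mathrm E\big(n|\xi_E|^2+1/s\big)^{-1}.$$

This tends to infinity with $s$, because $\xi_E$ is a centred Gaussian vector of dimension at most two. □

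*Proof of Theorem 2.2.* We have $k'\ge k/3$ and $\log(1+x)\ge x/2$ on $[0,1]$. Thus Proposition 5.1 gives the lower bound in part 1, as well as part 3. For the upper bound in part 1, take $\alpha=2$ in Theorem 2.1, multiply by $\Sigma^{-1}$ and take the trace.

For part 2, Proposition 5.1 gives $R_n(\mathcal V)\ge dk'^2/n=(1-2/d)^2dk^2/n$. For each fixed $\alpha$, Theorem 2.1 gives

$$\limsup\frac n{dk^2}\sup_{\mathcal V}R(\widehat Y^{(\alpha)})\le\frac{\alpha+1}{\alpha-1}.$$

A diagonal choice of $\alpha\to\infty$ completes the proof. □

### 5.2. Ornstein-Uhlenbeck process

*Proof of Theorem 2.3.* Let $n=\lfloor T/h\rfloor$. The variables $X_{T-nh},\dots,X_{T-h},X_T$ form a sample from an element of $\mathcal V$, with $p=1$, $B=e^{hA}$ and $\Sigma=\Sigma_h$. The upper bounds therefore follow from Theorem 2.2. It remains to prove the lower bound when the whole path is observed.

With the same blocks as above, let $\Omega$ be a block diagonal skew-symmetric matrix with distinct eigenvalues. Put

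$$A_{\eta,K}=e^{\eta K}\Omega e^{-\eta K}-\tfrac12\eta^2I .$$

These matrices are stable. As $\eta\to0$, uniformly on compact sets of $K$,

$$\operatorname{Cov}(\eta X_0)\to I,\qquad\Sigma_h\to hI,\qquad\eta^{-1}(A_{\eta,K}-A_{\eta,0})\to H:=K\Omega-\Omega K .$$

The map $K\mapsto H$ is a bijection of the space of matrices with zero diagonal blocks.

For $K=0$, the observed path is equivalent to the pair formed by $\xi=\eta X_0\sim\mathcal N(0,I)$ and the driving Brownian motion. The law of this pair does not depend on $\eta$, and $\eta X_t\to e^{t\Omega}\xi$ in $\mathrm L^2$, uniformly on $[0,T]$. By Girsanov's formula, the likelihood ratios with respect to $K=0$ converge in probability, uniformly on compact sets, to those of

$$\xi\sim\mathcal N(0,I),\qquad dy_t=He^{t\Omega}\xi\,dt+dW_t\quad(0\le t\le T).$$

In the same sense,

$$(e^{hA_{\eta,K}}-e^{hA_{\eta,0}})X_T\longrightarrow\int_0^he^{(h-s)\Omega}He^{(T+s)\Omega}\xi\,ds .$$

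Along a subsequence these convergences hold almost surely. The argument of (16), with the law for $K=0$ as dominating measure, shows that $R_{T,h}$ is at least the Bayes risk of any Gaussian prior in the limit experiment, for the loss $|\cdot|^2/h$.

Take independent Gaussian priors on the free entries of $H$ and let their variance tend to infinity. We obtain

$$R_{T,h}\ge\frac1h\,\mathrm E\Big|\int_0^he^{(h-s)\Omega}\,\Xi(T+s)\,ds\Big|^2 .$$

Here the coordinates of $\Xi$ are independent. The $i$-th one has independent standard Gaussian coefficients in an $\mathrm L^2[0,T]$-orthonormal basis of the real exponential sums whose exponents are the eigenvalues of $\Omega$ outside the block of $i$. This space has dimension $b\ge d-2$.

As $\Omega\to0$, the space converges to that of the polynomials of degree less than $b$, by continuous dependence of linear differential equations on their coefficients. The orthonormal Legendre polynomials $\mathcal L_j$ of $[0,T]$ satisfy $\mathcal L_j(t)\ge\sqrt{(2j+1)/T}$ for $t\ge T$. Therefore

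$$R_{T,h}\ge\frac dh\sum_{j=0}^{d-3}\Big(\int_T^{T+h}\mathcal L_j(t)\,dt\Big)^2\ge d(d-2)^2\,\frac hT .\qquad\square$$
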